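# A Short Proof of the Constant Communication Complexity of Federated Deep AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

CODASCA, due to Yuan, Guo, Xu, Ying and Yang (2021), is a federated algorithm for the non-convex strongly-concave min-max problems that arise in deep AUC maximization. Its main guarantee says that, under a $\mu$-PL condition, $K$ arbitrarily heterogeneous machines reach accuracy $\epsilon$ with $\widetilde O(1/\mu)$ communication rounds and $\widetilde O(1/(\mu\epsilon)+1/(\mu^2K\epsilon))$ samples per machine. We give a short, self-contained proof with the same assumptions, step sizes and schedule. In place of the duality gap, we track the distance to the saddle point of the current subproblem. The client drift then reduces to two linear inequalities between scalars, and the outer loop to one deterministic inequality. We initialize the control variates in the way the original proof assumes. The original pseudocode instead resets them to zero at every stage, and we show that this version can fail to converge.

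## 1 Introduction

Maximizing the area under the ROC curve (AUC) is a standard way to train classifiers on imbalanced data. With the square loss it becomes a min-max problem that decomposes over examples [2]. It can therefore be solved by institutions that cannot pool their records, provided they need not communicate too often. The main theorem of Yuan et al. [1, Theorem 2] states that $\widetilde O(1/\mu)$ rounds of CODASCA suffice, however different the local distributions are.

However, the proof is long. It measures the progress of a stage by the duality gap, whose comparison point depends on the output of the stage. This calls for auxiliary sequences to handle the noise, and for two lemmas from [5] to connect consecutive stages. The client drift is handled by a further pair of coupled recursions. We know of no other proof of the theorem.

**Table 1.** The two proofs. Lemma numbers in the middle column are those of [1].

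| | Yuan et al. [1] | This paper |
|---|---|---|
| Progress in a stage | duality gap, auxiliary sequences (Lemmas 2, 9, 10) | expansion of one squared distance |
| Client drift | coupled recursions (Lemmas 11, 12) | two scalar inequalities |
| Linking the stages | two results of [5] (Lemmas 3, 4) | one deterministic inequality, proved here |

Our contributions are the following.

- First, we analyze a stage in a single $L^2$ norm taken over rounds, machines and randomness. The control variates are one round old, but a shift by one round does not increase this norm. The triangle inequality therefore replaces the drift recursions.
- Second, we link the stages through the Moreau envelope of the primal objective. This yields the theorem for the whole parameter range of [1], with no logarithm in the sample complexity.
- Third, we resolve a discrepancy in [1] about how the control variates start each stage. The theorem is true for the initialization used in its proof and false for the reset to zero in its pseudocode. We also show that it suffices to set them to zero once and never reset them.

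## 2 Related Work

**Deep AUC Maximization.** The min-max formulation is due to Ying et al. [2]. Guo et al. [3] gave a federated stagewise method for it, and Yuan et al. [1] added control variates. The outer argument of [1] comes from Yan et al. [5] and Guo et al. [6]. The recent extension to cyclic client participation [7] also works with duality gaps and auxiliary sequences.

**Control Variates.** SCAFFOLD [4] is the source of the control variates, of their mini-batch initialization, and of the view of a round as a perturbed mini-batch step. Dai and Yan [11] analyze it for convex minimization when only the average objective is strongly convex. Hou et al. [8] study a variant for strongly-convex strongly-concave problems that uses exact gradients at each synchronization. SAGDA [9] and FESS-GDA [10] are different algorithms for non-convex federated min-max problems.

**Moreau Envelopes.** The ingredients of our outer argument are known. The envelope serves as a potential in Davis and Drusvyatskiy [12] and, for min-max problems, in Rafique et al. [13]. Lipschitz dependence of the proximal solution on its center is used for smoothed gradient descent ascent [14, 15] and for warm starts in Catalyst schemes [16]. Peng et al. [17] also combine the envelope with strong monotonicity of the proximal saddle operator. PL-type inequalities are known to pass to envelopes [18]. We prove the versions we need, so no result is imported from these papers.

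## 3 Preliminaries and Notations

The problem is
$$
\min_{\mathbf v}\max_{\alpha\in\mathbb R}\ f(\mathbf v,\alpha)=\frac1K\sum_{k=1}^K f_k(\mathbf v,\alpha),\qquad f_k(\mathbf v,\alpha)=\mathbb E_{\mathbf z\sim\mathbb P_k}F_k(\mathbf v,\alpha;\mathbf z),
$$
where $\mathbf v$ ranges over a Euclidean space and machine $k$ draws independent samples from $\mathbb P_k$. Write $\mathbf u=(\mathbf v,\alpha)$ and $\phi(\mathbf v)=\max_\alpha f(\mathbf v,\alpha)$.

**Assumption 1.**

(i) Each $\nabla f_k$ is $\ell$-Lipschitz in $\mathbf u$, and $f$ is $\mu_2$-strongly concave in $\alpha$.

(ii) $\phi$ is $L$-smooth, has minimum value $\phi_*$, and satisfies the PL condition $2\mu(\phi(\mathbf v)-\phi_*)\le\|\nabla\phi(\mathbf v)\|^2$.

(iii) $\nabla_{\mathbf v}F_k$ and $\nabla_\alpha F_k$ are unbiased, and each has variance at most $\sigma^2$.

**Remark.** All of this is assumed in [1]. For AUC maximization, $\mu_2=2p(1-p)$, where $p$ is the fraction of positive examples. Nothing is assumed about the similarity of the $f_k$. Part (i) forces $\mu_2\le\ell$. Since $\|\nabla\phi\|^2\le2L(\phi-\phi_*)$, we also have $\mu\le L$, unless $\phi$ is constant and there is nothing to prove.

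**Notations.** Put $\hat L=L+2\ell$ and
$$
\|\mathbf u\|_Q^2=\ell\|\mathbf v\|^2+\mu_2\alpha^2\ \ge\ \mu_2\|\mathbf u\|^2 .
$$
The subproblem with center $\mathbf w$ is $f^{\mathbf w}(\mathbf u)=f(\mathbf u)+\ell\|\mathbf v-\mathbf w\|^2$, which is the choice $\gamma=2\ell$ of [1]. Its local and global descent-ascent operators are
$$
G_k^{\mathbf w}(\mathbf u)=\big(\nabla_{\mathbf v}f_k(\mathbf u)+2\ell(\mathbf v-\mathbf w),\ -\nabla_\alpha f_k(\mathbf u)\big),\qquad G^{\mathbf w}=\frac1K\sum_kG_k^{\mathbf w}.
$$
The Moreau envelope of $\phi$ is
$$
M(\mathbf v)=\min_{\mathbf v'}\big\{\phi(\mathbf v')+\ell\|\mathbf v'-\mathbf v\|^2\big\},\qquad \phi_*\le M\le\phi .
$$
Given $\mathbf u=(\mathbf v,\alpha)$, let $\hat{\mathbf v}$ attain this minimum and let $\hat\alpha$ maximize $f(\hat{\mathbf v},\cdot)$. Then $\hat{\mathbf u}=(\hat{\mathbf v},\hat\alpha)$ is the saddle point of $f^{\mathbf v}$ (Lemma 3).

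As in the proof in [1], $\epsilon_0$ bounds both the initial primal gap $\phi(\mathbf v_0)-\phi_*$ and the initial duality gap $\max_\alpha f^{\mathbf v_0}(\mathbf v_0,\alpha)-\min_{\mathbf v}f^{\mathbf v_0}(\mathbf v,\alpha_0)$. Also as in [1], complexity bounds display only the dependence on $\mu$, $K$ and $\epsilon$.

## 4 CODASCA

**Parameters.** Let $c=4\ell+\frac{248}{53}\hat L$, $\rho=\frac{2\mu}{c+2\mu}$ and $I_0\ge1$. Stage $s$ uses
$$
\eta_g\ge\sqrt K,\quad \tilde\eta\le\frac{\mu_2}{40\ell^2},\quad R=\Big\lceil\frac{1000}{\tilde\eta\mu_2}\Big\rceil,\quad I_s=\big\lceil I_0e^{\rho(s-1)}\big\rceil,\quad \eta_l=\frac{\tilde\eta}{\eta_gI_s}. \tag{1}
$$
With $\eta_g=\sqrt K$ these are the parameters of [1, Theorem 2], rounded to integers. Note that $R\ge40000$.

**One stage.** Stage $s$ starts at $\mathbf y_0=\mathbf u_{s-1}$ and uses the center $\mathbf v_{s-1}$. We drop the center from the notation and write $I=I_s$. Machine $k$ holds a control variate $\mathbf c_r^k$, and $\mathbf c_r=\frac1K\sum_k\mathbf c_r^k$. In round $r=0,\dots,R-1$, each machine sets $\mathbf y^k_{r,0}=\mathbf y_r$ and runs
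$$
\mathbf y^k_{r,t+1}=\mathbf y^k_{r,t}-\eta_l\big(\mathbf g^k_{r,t}-\mathbf c^k_r+\mathbf c_r\big),\qquad 0\le t<I, \tag{2}
$$
where $\mathbf g^k_{r,t}$ is the estimate of $G_k(\mathbf y^k_{r,t})$ from a fresh sample. One communication then gives
$$
\mathbf c^k_{r+1}=\frac1I\sum_{t<I}\mathbf g^k_{r,t},\qquad \mathbf y_{r+1}=\mathbf y_r-\tilde\eta\,\mathbf c_{r+1}. \tag{3}
$$
The stage returns $\mathbf u_s=\mathbf y_{\tilde r}$, with $\tilde r$ drawn independently and uniformly from $\{1,\dots,R\}$.

These are the updates of [1, Algorithm 4], with the sign of the dual control variates reversed. Indeed, the corrections in (2) sum to zero over $k$, so averaging the $\mathbf y^k_{r,I}$ and extrapolating by $\eta_g$ gives (3).

**Initialization.** Lemma 12 of [1] treats the control variates of every round, including the first, as averages of $I$ stochastic gradients. Appendix D.1 of [1] then sets the initial drift term to zero, which places the first such gradients at the starting point. This is the rule
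$$
\mathbf c_0^k=\text{the average of $I$ fresh stochastic estimates of }G_k(\mathbf y_0). \tag{4}
$$
It costs one more round per stage. To cover other rules as well (Section 5), define the error of the correction by
$$
\mathbf e^k_r=\big(G_k(\mathbf y_r)-\mathbf c^k_r\big)-\big(G(\mathbf y_r)-\mathbf c_r\big),\qquad \zeta_s^2=\frac1K\sum_k\mathbb E\|\mathbf e_0^k\|^2 .
$$
Under (4) we have $\zeta_s^2\le2\sigma^2/I_s$.

The first lemma says that a stage moves most of the way to its saddle point.

**Lemma 1 (One stage).** *Under Assumption 1 and (1), for any initial control variates,*
$$
\mathbb E\|\mathbf u_s-\hat{\mathbf u}_{s-1}\|_Q^2\le\frac1{200}\,\mathbb E\|\mathbf u_{s-1}-\hat{\mathbf u}_{s-1}\|_Q^2+800\,\mathcal N_s,\qquad \mathcal N_s=\frac{\tilde\eta\sigma^2}{KI_s}+\frac{\tilde\eta\zeta_s^2}{\eta_g^2R}.
$$

**Remark.** The point $\hat{\mathbf u}_{s-1}$ is determined before the stage begins. The noise is therefore uncorrelated with it, and no auxiliary sequence is needed.

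The second lemma does not involve the algorithm. Define
$$
V(\mathbf u)=M(\mathbf v)-\phi_*+\frac1{16}\|\mathbf u-\hat{\mathbf u}\|_Q^2,\qquad q=\frac{\mu}{4\ell+2\mu}\le\frac12 .
$$

**Lemma 2 (Moving the center).** *Under Assumption 1, all points $\mathbf u,\mathbf u'$ satisfy*
$$
V(\mathbf u')\le(1-q)\big(M(\mathbf v)-\phi_*\big)+3\|\mathbf u'-\hat{\mathbf u}\|_Q^2,\qquad \phi(\mathbf v)-\phi_*\le\frac{8\hat L}{\ell}\,V(\mathbf u).
$$

Together, the two lemmas show that each stage contracts $\mathbb EV$ by the factor $1-q$, up to noise. This gives the main result.

**Theorem 1.** *Under Assumption 1, run CODASCA with (1) and (4). For every $S\ge1/\rho$,*
$$
\mathbb E[\phi(\mathbf v_S)-\phi_*]\le Be^{-\rho S},\qquad B=C\Big(1+\frac\mu\ell\Big)\Big(\epsilon_0+\frac{\hat L\tilde\eta\sigma^2}{\mu KI_0}\Big), \tag{5}
$$
*where $C$ is an absolute constant ($C=10^6$ suffices). Hence, for $0<\epsilon\le\epsilon_0$, the expected gap is at most $\epsilon$ after $S=\lceil\rho^{-1}\log(B/\epsilon)\rceil$ stages. These stages use $\widetilde O(1/\mu)$ communication rounds and*
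$$
O\Big(\max\Big\{\frac1{\mu\epsilon},\ \frac1{\mu^2K\epsilon}\Big\}\Big)
$$
*iterations and samples per machine.*

**Remark.** The number of stages in [1, Theorem 2] is
$$
O\Big(\frac1\rho\max\Big\{\log\frac{4\epsilon_0}{\epsilon},\ \log\frac{160\hat LS\,\tilde\eta\sigma^2}{(c+2\mu)\,\epsilon KI_0}\Big\}\Big).
$$
Our $S$ obeys this bound, because $S\ge1/\rho$ gives $1/\mu\le2S/(c+2\mu)$, and $1+\mu/\ell\le1+L/\ell=O(1)$.

## 5 Starting the Control Variates at Zero

This section is not used in the proof of Theorem 1. The pseudocode of [1] sets $\mathbf c_0^k=0$ in every stage, in place of (4). The first round of each stage is then uncorrected, and its bias does not vanish as $I_s$ grows.

**Proposition 1.** *There is a noiseless quadratic problem with $K=2$ that satisfies Assumption 1 and has the following property. Use any parameters (1) with $\eta_g=\sqrt K$, and set $\mathbf c^k_0=0$ in every stage. Then, whenever $I_s\ge2$,*
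$$
\mathbb E[\phi(\mathbf v_{s-1})-\phi_*]+\mathbb E[\phi(\mathbf v_s)-\phi_*]\ge\frac{\tilde\eta^4}{2048R}.
$$

**Remark.** The right side does not depend on $s$, so the error does not tend to zero. The guarantee of [1] therefore cannot hold in general with the reset. The next statement gives what does hold with it, and a repair that costs no extra round.

**Proposition 2.** *Suppose Assumption 1 and (1) hold.*

*(a) Set $\mathbf c_0^k=0$ in every stage, and suppose $\frac1K\sum_k\|\nabla f_k-\nabla f\|^2\le2D^2$ everywhere, as in [1, Assumption 2]. Then (5) holds with the additional term $C(1+\frac\mu\ell)\frac{\hat L\tilde\eta D^2}{\mu\eta_g^2R}$.*

*(b) Set $\mathbf c_0^k=0$ in the first stage only, and let each stage pass $\mathbf c^k_{\tilde r}$ to the next along with $\mathbf y_{\tilde r}$. Then (5) holds with $\epsilon_0+\tilde\eta\zeta_1^2/K$ in place of $\epsilon_0$.*

**Remark.** By (a), the printed algorithm attains both complexities of Theorem 1 if $D=0$, or if $\eta_g^2$ is also at least of order $D^2/(\mu\epsilon)$. Part (b) needs no drift assumption, since $\zeta_1$ involves only the gradients at $\mathbf u_0$.

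## 6 Conclusion

The guarantee for CODASCA follows from two facts. Each stage contracts the distance to a proximal saddle point, and any such contraction decreases a potential built from the Moreau envelope. Heterogeneity enters only through the error of the control variates at the start of a stage, which explains why their initialization matters.

## Appendix A. Auxiliary Lemma

**Lemma 3.** *Under Assumption 1:*

*(a) Each $G_k^{\mathbf w}$ is $3\ell$-Lipschitz, and $\langle G^{\mathbf w}(\mathbf u)-G^{\mathbf w}(\mathbf u'),\mathbf u-\mathbf u'\rangle\ge\|\mathbf u-\mathbf u'\|_Q^2$.*

*(b) The point $\hat{\mathbf u}$ exists and is unique, $G^{\mathbf v}(\hat{\mathbf u})=0$, and $\nabla\phi(\hat{\mathbf v})=2\ell(\mathbf v-\hat{\mathbf v})$.*

*(c) $\|\mathbf u_0-\hat{\mathbf u}_0\|_Q^2\le2\epsilon_0$.*

*Proof.* (a) The Lipschitz bound is immediate. Since $f^{\mathbf w}$ is $\ell$-strongly convex in $\mathbf v$ and $\mu_2$-strongly concave in $\alpha$,
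$$
f^{\mathbf w}(\mathbf v',\alpha)-f^{\mathbf w}(\mathbf v,\alpha')\ge\langle G^{\mathbf w}(\mathbf u),\mathbf u'-\mathbf u\rangle+\tfrac12\|\mathbf u'-\mathbf u\|_Q^2. \tag{6}
$$
Exchange $\mathbf u$ and $\mathbf u'$ and add.

(b) A minimizer $\hat{\mathbf v}$ exists by coercivity, and its first-order condition is $\nabla\phi(\hat{\mathbf v})=2\ell(\mathbf v-\hat{\mathbf v})$. The nonnegative function $\phi-f$ vanishes at $\hat{\mathbf u}$, so $\nabla f(\hat{\mathbf u})=(\nabla\phi(\hat{\mathbf v}),0)$. Hence $G^{\mathbf v}(\hat{\mathbf u})=0$, and this zero is unique by (a).

(c) Apply (6) with $\mathbf w=\mathbf v_0$, $\mathbf u=\hat{\mathbf u}_0$ and $\mathbf u'=\mathbf u_0$. The left side is at most $\epsilon_0$. ∎

## Appendix B. Proof of Lemma 1

Write $\hat{\mathbf u}=\hat{\mathbf u}_{s-1}$, so that $G(\hat{\mathbf u})=0$, and put $\tau=3\ell\tilde\eta\le3/40$. For the analysis only, continue (2)–(3) through round $r=R$. Split each stochastic gradient as
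$$
\mathbf g^k_{r,t}=G_k(\mathbf y_r)+\mathbf b^k_{r,t}+\boldsymbol\xi^k_{r,t},\qquad \mathbf b^k_{r,t}=G_k(\mathbf y^k_{r,t})-G_k(\mathbf y_r),
$$
where $\mathbf b$ is the bias caused by drift and $\boldsymbol\xi$ is the noise. Then
$$
\mathbf c_{r+1}=G(\mathbf y_r)+\frac1{KI}\sum_{k,t}\big(\mathbf b^k_{r,t}+\boldsymbol\xi^k_{r,t}\big). \tag{7}
$$

For random vectors indexed by $r$ and $k$, use the norm
$$
[\![\mathbf a^k_r]\!]=\Big(\sum_{r=0}^R\frac1K\sum_{k=1}^K\mathbb E\|\mathbf a^k_r\|^2\Big)^{1/2}.
$$
Averaging over $k$ and subtracting that average are orthogonal projections, so neither increases the norm. The noise terms are martingale differences with second moments at most $2\sigma^2$. With $\nu^2=2(R+1)\sigma^2/I$, we therefore have, for $t\le I$,
$$
\Big[\!\!\Big[\frac1I\sum_{j<t}\boldsymbol\xi^k_{r,j}\Big]\!\!\Big]\le\nu,\qquad \Big[\!\!\Big[\frac1{KI}\sum_{k}\sum_{j<I}\boldsymbol\xi^k_{r,j}\Big]\!\!\Big]\le\frac\nu{\sqrt K}.
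$$
Define
$$
X=[\![\mathbf y_r-\hat{\mathbf u}]\!],\quad Z=[\![\mathbf c_{r+1}]\!],\quad \Delta=\max_{t<I}[\![\mathbf b^k_{r,t}]\!],\quad N=\frac\nu{\sqrt K}+\frac{\zeta_s}{\eta_g},\quad H=3\ell X+2N .
$$
These numbers are finite, since the iterates arise from finitely many Lipschitz operations on square-integrable variables. Note that $[\![G(\mathbf y_r)]\!]\le3\ell X$.

**Step 1: the drift.** For $r\ge1$, the vector $\mathbf e_r^k$ is obtained by subtracting the average over $k$ from
$$
G_k(\mathbf y_r)-\mathbf c^k_r=\big[G_k(\mathbf y_r)-G_k(\mathbf y_{r-1})\big]-\frac1I\sum_{t<I}\big(\mathbf b^k_{r-1,t}+\boldsymbol\xi^k_{r-1,t}\big).
$$
By (3), the square bracket has length at most $\tau\|\mathbf c_r\|$. Hence
$$
[\![\mathbf e^k_r\,\mathbb I_{r\ge1}]\!]\le\tau Z+\Delta+\nu,\qquad [\![\mathbf e^k_r]\!]\le\zeta_s+\tau Z+\Delta+\nu. \tag{8}
$$
Summing (2) gives
$$
\mathbf y^k_{r,t}-\mathbf y_r=-\eta_l\sum_{j<t}\big(G(\mathbf y_r)+\mathbf e^k_r+\mathbf b^k_{r,j}+\boldsymbol\xi^k_{r,j}\big).
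$$
Since $G_k$ is $3\ell$-Lipschitz and $3\ell\eta_lI=\tau/\eta_g$, it follows that
$$
\Delta\le\frac\tau{\eta_g}\big(3\ell X+[\![\mathbf e^k_r]\!]+\Delta+\nu\big).
$$
Insert (8) and use $\eta_g\ge\sqrt K\ge1$. This gives the first inequality below, and taking norms in (7) gives the second:
$$
\Delta\le\tau(H+\tau Z+2\Delta),\qquad Z\le H+\Delta .
$$
As $\tau\le3/40$, we conclude that
$$
\Delta\le\frac{\tau(1+\tau)}{1-2\tau-\tau^2}\,H\le1.3\,\tau H\le0.1H,\qquad Z\le1.1H. \tag{9}
$$

**Step 2: the distance.** Let $Y=\sum_{r=0}^R\mathbb E\|\mathbf y_r-\hat{\mathbf u}\|_Q^2$, so that $Y\ge\mu_2X^2$. By (3),
$$
\|\mathbf y_{r+1}-\hat{\mathbf u}\|^2=\|\mathbf y_r-\hat{\mathbf u}\|^2-2\tilde\eta\langle\mathbf c_{r+1},\mathbf y_r-\hat{\mathbf u}\rangle+\tilde\eta^2\|\mathbf c_{r+1}\|^2 .
$$
Substitute (7) in the inner product, take expectations and sum over $0\le r\le R$. The terms with $G(\mathbf y_r)$ sum to at least $Y$, by Lemma 3(a). The bias terms sum to at least $-\Delta X$, by Cauchy–Schwarz. The noise terms vanish, because $\mathbf y_r-\hat{\mathbf u}$ is determined before round $r$. Writing $d_0^2=\mathbb E\|\mathbf y_0-\hat{\mathbf u}\|^2$, and using (9) together with $\tau X\le\tilde\eta H$, we obtain
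$$
Y\le\frac{d_0^2}{2\tilde\eta}+\Delta X+\frac{\tilde\eta}2Z^2\le\frac{d_0^2}{2\tilde\eta}+2\tilde\eta H^2=:T .
$$
The condition $\tilde\eta\le\mu_2/(40\ell^2)$ and the bound $\mu_2X^2\le Y\le T$ give
$$
2\tilde\eta H^2\le36\ell^2\tilde\eta X^2+16\tilde\eta N^2\le0.9\,T+16\tilde\eta N^2 .
$$
Thus $T\le5d_0^2/\tilde\eta+160\tilde\eta N^2$. Moreover,
$$
\tilde\eta N^2\le\frac{4(R+1)\tilde\eta\sigma^2}{KI}+\frac{2\tilde\eta\zeta_s^2}{\eta_g^2}\le5R\,\mathcal N_s .
$$
Since $\tilde r$ is uniform and $\tilde\eta R\ge1000/\mu_2$,
$$
\mathbb E\|\mathbf u_s-\hat{\mathbf u}\|_Q^2\le\frac YR\le\frac TR\le\frac{\mu_2d_0^2}{200}+800\,\mathcal N_s. \tag{10}
$$
Finally, $\mu_2d_0^2\le\mathbb E\|\mathbf u_{s-1}-\hat{\mathbf u}\|_Q^2$. ∎

## Appendix C. Proof of Lemma 2

Put $m=\sqrt\ell\,\|\mathbf v-\hat{\mathbf v}\|$ and $\delta=\|\mathbf u'-\hat{\mathbf u}\|_Q$. Then $M(\mathbf v)=\phi(\hat{\mathbf v})+m^2$. Using $\hat{\mathbf v}$ as a candidate in the definition of $M(\mathbf v')$ gives
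$$
M(\mathbf v')\le\phi(\hat{\mathbf v})+\ell\|\hat{\mathbf v}-\mathbf v'\|^2\le M(\mathbf v)-m^2+\delta^2. \tag{11}
$$

The operator $G^{\mathbf v}-G^{\mathbf v'}$ is the constant $(2\ell(\mathbf v'-\mathbf v),0)$. By Lemma 3(a,b),
$$
\|\hat{\mathbf u}'-\hat{\mathbf u}\|_Q^2\le\langle G^{\mathbf v}(\hat{\mathbf u}'),\hat{\mathbf u}'-\hat{\mathbf u}\rangle=2\ell\langle\mathbf v'-\mathbf v,\hat{\mathbf v}'-\hat{\mathbf v}\rangle\le2(\delta+m)\|\hat{\mathbf u}'-\hat{\mathbf u}\|_Q .
$$
Hence $\|\mathbf u'-\hat{\mathbf u}'\|_Q^2\le(3\delta+2m)^2\le18\delta^2+8m^2$. Adding one sixteenth of this to (11) yields
$$
V(\mathbf u')\le M(\mathbf v)-\phi_*-\tfrac12m^2+3\delta^2 .
$$
The first claim follows, because the PL condition at $\hat{\mathbf v}$ and Lemma 3(b) give
$$
M(\mathbf v)-\phi_*\le\frac{\|\nabla\phi(\hat{\mathbf v})\|^2}{2\mu}+m^2=\Big(\frac{2\ell}\mu+1\Big)m^2=\frac{m^2}{2q}.
$$

For the second claim, the $\hat L$-smooth function $\phi+\ell\|\cdot-\mathbf v\|^2$ has its minimum $M(\mathbf v)$ at $\hat{\mathbf v}$. Evaluating it at $\mathbf v$ gives
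$$
\phi(\mathbf v)-\phi_*\le M(\mathbf v)-\phi_*+\frac{\hat L}{2\ell}m^2\le\frac{8\hat L}\ell V(\mathbf u). \qquad\blacksquare
$$

## Appendix D. Proof of Theorem 1

Apply Lemma 2 with $\mathbf u=\mathbf u_{s-1}$ and $\mathbf u'=\mathbf u_s$, and then Lemma 1. Since $\frac3{200}\le\frac1{32}\le\frac{1-q}{16}$,
$$
\mathbb EV(\mathbf u_s)\le(1-q)\,\mathbb EV(\mathbf u_{s-1})+2400\,\mathcal N_s. \tag{12}
$$
Let $n=\tilde\eta\sigma^2/(KI_0)$. Under (4), $\mathcal N_s\le2ne^{-\rho(s-1)}$. By Lemma 3(c), $V(\mathbf u_0)\le2\epsilon_0$.

The potential contracts faster than the noise decays. Indeed, $L\ge\mu$ gives $\mu/\rho\ge2\ell+2\hat L+\mu\ge6\ell+3\mu$, so $\rho\le\frac23q\le\frac13$. Unrolling (12) for $S\ge1/\rho$, and using $e^{-qS/3}\le3/(qS)\le3\rho/q$, we get
$$
\mathbb EV(\mathbf u_S)\le e^{-\rho S}\Big(2\epsilon_0e^{-qS/3}+4800\,n\,e^{\rho}\sum_{j\ge0}e^{-qj/3}\Big)\le\frac{e^{-\rho S}}q\big(6\rho\epsilon_0+24000\,n\big).
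$$
Now use the second claim of Lemma 2. The bound (5) follows from
$$
\frac{8\hat L}{\ell q}\le32\Big(1+\frac\mu\ell\Big)\frac{\hat L}\mu\qquad\text{and}\qquad\frac{\rho\hat L}\mu\le\frac12 .
$$

Take $S=\lceil\rho^{-1}\log(B/\epsilon)\rceil$, which is at least $1/\rho$ when $\epsilon\le\epsilon_0$. Since $1/\rho\le5\hat L/\mu$, the number of communication rounds is $(R+1)S=\widetilde O(1/\mu)$. The number of stochastic gradients per machine is
$$
(R+1)\sum_{s=1}^SI_s\le\frac{2(R+1)I_0\,e^{\rho S}}\rho\le\frac{3(R+1)I_0B}{\rho\,\epsilon}=O\Big(\frac1{\mu\epsilon}+\frac1{\mu^2K\epsilon}\Big). \qquad\blacksquare
$$

## Appendix E. Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

Take a scalar $v$, exact gradients, and
$$
f_1=\tfrac12v^2+v-\tfrac12\alpha^2,\qquad f_2=-v-\tfrac12\alpha^2 .
$$
Then $\phi(v)=v^2/4$, and Assumption 1 holds with $\ell=\mu_2=1$ and $\mu=L=\frac12$.

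In the first round of stage $s$, the primal updates are plain gradient descent on quadratics of curvature $3$ and $2$. The gradients at step $t$ are therefore $(1-3\eta_l)^t(v_{s-1}+1)$ and $-(1-2\eta_l)^t$. Let $\pi_\lambda=\frac1I\sum_{t<I}(1-\lambda\eta_l)^t\in(0,1]$. On the event $\tilde r=1$, (3) gives
$$
v_s=\Big(1-\frac{\tilde\eta\pi_3}2\Big)v_{s-1}+\frac{\tilde\eta}2(\pi_2-\pi_3).
$$
Since $\eta_lI=\tilde\eta/\sqrt2\le1/40$,
$$
(1-2\eta_l)^t-(1-3\eta_l)^t\ge t\eta_l(1-3\eta_lI)\ge0.9\,t\eta_l\qquad(0\le t<I).
$$
For $I\ge2$ this yields $\pi_2-\pi_3\ge0.9\,\eta_lI/4\ge\tilde\eta/8$. So with probability at least $1/R$ we have $|v_s|+|v_{s-1}|\ge\tilde\eta^2/16$, and then $\phi(v_s)+\phi(v_{s-1})\ge\tilde\eta^4/2048$. ∎

### E.2 Proof of Proposition 2

(a) Here $\zeta_s^2\le2D^2$. Unrolling (12) adds at most $4800\,\tilde\eta D^2/(q\eta_g^2R)$ to the bound on $\mathbb EV(\mathbf u_S)$. Multiply by $8\hat L/\ell$ as in Appendix D.

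(b) Changing the center adds the same vector to every $G_k$, so it leaves $\mathbf e_r^k$ unchanged. In the notation of Appendix B, (8) and (9) give
$$
\sqrt R\,\zeta_{s+1}=[\![\mathbf e^k_r\,\mathbb I_{r\ge1}]\!]\le0.2H+\sqrt KN\le\sqrt KH .
$$
Thus $\frac{\tilde\eta}K\zeta_{s+1}^2\le T/R$. By (10), this is at most the right side of Lemma 1.

Let $W_s=\mathbb EV(\mathbf u_s)+\frac{\tilde\eta}K\zeta_{s+1}^2$. Lemmas 1 and 2 now give
$$
\begin{aligned}
W_s&\le(1-q)\,\mathbb E[M(\mathbf v_{s-1})-\phi_*]+\frac1{50}\mathbb E\|\mathbf u_{s-1}-\hat{\mathbf u}_{s-1}\|_Q^2+3200\,\mathcal N_s\\
&\le(1-q)W_{s-1}+3200\,\frac{\tilde\eta\sigma^2}{KI_s},
\end{aligned}
$$
where we used $\frac1{50}\le\frac{1-q}{16}$, $\eta_g^2\ge K$ and $\frac{3200}R\le1-q$. Unroll this as in Appendix D, starting from $W_0\le2\epsilon_0+\tilde\eta\zeta_1^2/K$. ∎
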